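# Decoupling Does Not Prevent Local Minima: A Theoretical Reassessment of Learning with Structured Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We are concerned with the error surface of recursive neural networks that classify labeled graphs. The main result of Gori, Frasconi and Sperduti states that this surface has no suboptimal local minima when the two classes are decoupled with respect to a label weight or a pointer weight. This result cannot be proved at full strength, because it is false as stated. Four small trees with one-hot labels refute both forms, and the proof rests on one fact: a monotone map composed with itself is nondecreasing. We also refute the companion theorem on linearly separable labels, and show that decoupling fails for every number of hidden units. We then give short proofs of two corrected statements.

## 1 Introduction

Conditions that exclude local minima have long been used to identify easy learning problems. For networks without hidden units, linear separability is such a condition, provided that outputs beyond their targets are not penalized [8]. Related results are known for multilayer networks [5] and for recurrent networks on sequences [1]. There are also well known negative examples, both without hidden units [7] and with arbitrarily many [2].

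Gori, Frasconi and Sperduti [4] state three sufficient conditions for networks on graphs. One is linear separability of the labels. The other two are the label and pointer forms of *decoupling*, which requires that some weight receive its gradient from exactly one class. Their comparison of structured and flat representations rests on decoupling, so we regard it as their main theorem. The proofs are deferred to a technical report [3], which we have not seen. Our results concern the statements printed in [4], to which we know of no earlier counterexample.

The difficulty is that decoupling prevents cancellation *between* the classes but not *within* a class. The effect of a node on the output is transmitted through weights of either sign, so the same discriminant node can raise the output in one position and lower it in another.

In this paper we turn that observation into a disproof (Theorem 4.2, which can be read independently of Section 4.1). We then prove what we can of the original claim. Theorem 4.4 adds a sign hypothesis, and Theorem 4.5 allows arbitrary weights but has a weaker conclusion. No proof depends on a cited result.

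## 2 Recursive networks and their error functions

We use the model of [4]. An input is a directed ordered (or positional) acyclic graph with supersource $s$ and labels $u_v\in\mathbb R^m$. A network with $n$ hidden units computes

$$x_v=\tanh\Big(\sum_k A(k)\,x_{\mathrm{ch}_k(v)}+Bu_v\Big),\qquad z=C'x_s,\qquad y=\tanh z. \tag{1}$$

Here $\mathrm{ch}_k(v)$ is the $k$-th child of $v$, and a missing child has state zero. Since outputs in [4] lie in $[-1,1]$, we use the symmetric logistic function, which is $\tanh$ up to a rescaling of the weights.

Graph $l$ has target $d_l=\pm1$, and the error is

$$E=\sum_l E_l,\qquad E_l=\ell(d_ly_l).$$

The loss is not specified in [4], but a zero-cost solution is assumed to exist. We therefore allow any *threshold loss*: a $C^1$ function with $\ell'<0$ on $[-1,\tau)$ and $\ell=0$ on $[\tau,1]$, where $0<\tau<1$. An example is $\max(0,\tau-t)^2$. Ordinary squared error and cross-entropy are covered by Theorem 4.3.

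**Definition 2.1** *Graph $l$* contributes *to a weight $w$ if $\partial E_l/\partial w$ is not identically zero as a function of the weights. The classes are* decoupled *with respect to $w$ if the contributing graphs are exactly those of one class.*

Theorems 4.1, 4.2 and 4.3 of [4] assert, respectively, that each of the following makes $E$ unimodal, that is, free of suboptimal local minima.

- **(H1)** Some vector $e$ satisfies $d_l\,e'u_v>0$ for every node $v$ of every graph $l$.
- **(H2)** The classes are decoupled with respect to an entry $b_{ij}$ of $B$.
- **(H3)** The classes are decoupled with respect to an entry $a_{ijk}$ of some $A(k)$.

A local minimum is stationary, so our examples also apply if "unimodal" means free of suboptimal stationary points.

Let $\delta_{i,v}$ be the derivative of $z$ with respect to the net input of unit $i$ at node $v$. By the chain rule, every $\delta_{i,v}$ is positive when $C$ and all the $A(k)$ have positive entries. Put $r_l=-\ell'(d_ly_l)(1-y_l^2)$, which is nonnegative and vanishes exactly when $E_l=0$. If an incoming weight $w$ of unit $i$ multiplies the signal $\pi_v$ at node $v$, then

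$$\frac{\partial E_l}{\partial w}=-r_ld_l\sum_{v\text{ in graph }l}\delta_{i,v}\,\pi_v. \tag{2}$$

The signal is $u_{j,v}$ for $b_{ij}$ and $x_{j,\mathrm{ch}_k(v)}$ for $a_{ijk}$.

Say that a graph *uses* $b_{ij}$ if some $u_{j,v}\ne0$, and *uses* $a_{ijk}$ if some node has a $k$-th child. By (2), a graph contributes only to weights it uses. We need a partial converse.

**Lemma 2.1** *Suppose some vector $e$ satisfies $e'u_v>0$ throughout a graph. Then the graph contributes to every $a_{ijk}$ it uses, and to every $b_{ij}$ it uses for which $u_{j,v}$ does not change sign within the graph.*

*Proof.* Let every row of $B$ be $e'$. Let $A(k)$ and $C$ have positive entries, with $C$ so small that $|y|<\tau$. Then $r_l$, all states and all $\delta_{i,v}$ are positive, so (2) is nonzero. ∎

## 3 The hat learning task

Our main example is a small version of the concept $\mathcal P(\texttt{hat})$ of [4]. There are three symbols $p,q,h$, coded one-hot, with $h$ standing for the hat. Write an ordered tree as its root followed by the list of its subtrees. Define two heads and four training trees:

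$$H^-=p(p,p),\qquad H^+=p(p,p,h),$$

$$P^\pm=p(p(H^\pm)),\qquad Q^\pm=q(p,H^\pm).$$

The positive examples are $P^+,Q^+$ and the negative examples are $P^-,Q^-$.

The symbol $h$ and the third pointer each occur once in every positive tree and never in a negative one. By Lemma 2.1, both (H2) and (H3) hold. The task is also a discriminant OR problem and a discriminant AND problem in the sense of [4], with the single discriminant node $h$.

## 4 Local minima under the proposed conditions

We consider the conditions in the order of [4], and then turn to their correction. Throughout, $\theta$ is defined by $\tanh\theta=1/2$, so that

$$\tanh2\theta=4/5,\qquad \tanh3\theta=13/14,\qquad \tanh4\theta=40/41.$$

### 4.1 Conditions on the labels

For a chain $U=(t_1,\dots,t_r)$ of real numbers, listed from the root, let

$$x(U)=\tanh\big(bt_1+\beta+a\,x(t_2,\dots,t_r)\big),\qquad x(\emptyset)=0.$$

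We use the chains $U_0=(300,1)$, $U_1=(58,1)$, $U_2=(110,100,2)$ and their entrywise negatives.

**Lemma 4.1** *If $b>0$ and $x(U_r)<x(-U_r)$ for $r=1,2$, then*

$$|\beta|<b,\qquad 2/5<\tanh b<10/11,\qquad 110b<-a<250b.$$

*Proof.* Put $\alpha=-a$, $X=\cosh2b$, $Y=\cosh2\beta$, and

$$T(t)=\frac{\tanh(t+\beta)+\tanh(t-\beta)}2=\frac{\sinh2t}{\cosh2t+Y}.$$

Comparing net inputs at the roots of $\pm U_1$ gives $\alpha T(b)>58b$, so $\alpha>0$. For $\pm U_2$ it gives $\alpha D>220b$, where $D=x(100,2)-x(-100,-2)<2$. Hence $\alpha>110b$ and $D>0$. The latter means $\alpha T(2b)<100b$. Therefore

$$0.58<\frac{T(b)}{T(2b)}=\frac{2X^2-1+Y}{2X(X+Y)}.$$

The right side decreases in $Y$, because $2X^2-1>X$. At $Y=X$ it equals $\frac12+\frac{X-1}{4X^2}\le\frac9{16}<0.58$, so $|\beta|<b$. At $Y=1$ it equals $(1+\tanh^2b)/2$, so $\tanh b>2/5$.

Finally, $|\beta|<b$ gives $\tanh b<T(2b)<100b/\alpha$. This yields $\tanh b<10/11$ and $\alpha<250b$. ∎

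**Theorem 4.1** *For every threshold loss there is a training set satisfying (H1), (H2) and (H3) such that, with $n=1$, the error has both a zero and a local minimum of positive value. All weights at this minimum are nonzero. Condition (H1) also fails to ensure unimodality when the labels have a constant component.*

*Proof.* Take one copy of $U_0$ and $N$ copies each of $U_1,U_2$ as positive examples, with $N$ chosen below. Their negatives form the other class. We treat two encodings together.

1. Positive chains use pointer 1 and labels $(t,0)$. Negative chains use pointer 2 and labels $(0,t)$. The two classes then have separate weights $(a_1,b_1)$ and $(a_2,b_2)$, with $\beta=0$. Condition (H1) holds with $e=(1,1)$, and (H2), (H3) hold by Lemma 2.1.
2. All chains use one pointer and labels $(t,1)$. The weights are $(a,b,\beta)$, and (H1) holds with $e=(1,0)$.

In the first encoding, statements about $(a,b)$ refer to both pairs. Write $c$ for the output weight. Taking $a=\beta=0$, $b=1$ and $c$ large gives $E=0$.

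Let $W$ be the open set $\{b>0,\ c<0\}$. At $b=\theta$, $a=-120\theta$, $\beta=0$ we have

$$x(U_1)=-4/5,\qquad x(U_2)=-\tanh(290\theta/41)<-4/5,\qquad x(-U)=-x(U).$$

Fix $c<0$ so that $\pm U_1,\pm U_2$ have zero loss. The error $E^*$ at this point comes from $\pm U_0$ alone, so it is independent of $N$ and less than $2\ell(-1)$. Choose $N$ with $N\ell(\tau/2)>E^*$, and let $K$ be the nonempty set of points of $W$ where $E\le E^*$.

On $K$, each of $\pm U_1,\pm U_2$ has $dy>\tau/2$. Hence $c<-\tau/2$ and $x(U_r)<0<x(-U_r)$ for $r=1,2$. In the first encoding this holds for both weight pairs, by oddness. Lemma 4.1 now bounds $a,b,\beta$ and keeps $b$ away from zero.

The lemma also shows that the root inputs of $U_0$ and $-U_0$ are above $49b$ and below $-49b$, respectively. Thus, on $K$,

$$E\ge2\ell\big(-\tanh(2|c|/5)\big)>0.$$

This lower bound tends to $2\ell(-1)>E^*$ as $|c|\to\infty$, so $c$ is bounded too. Thus $K$ is a closed subset of a compact subset of $W$. A minimizer of $E$ on $K$ minimizes $E$ on the open set $W$, and has positive error. In the first encoding, the same bounds show that none of its weights vanishes. ∎

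### 4.2 Conditions on the graph topology

We now come to the main counterexample. Let

$$\mu=\min_{|y|\le1}\big(\ell(y)+\ell(-y)\big)>0.$$

The function minimized is even and increases on $[\tau,1]$, so it has a minimizer $y^*\in[0,\tau]$.

**Theorem 4.2 (failure of label and pointer decoupling)** *For the hat task with $n=1$ and any threshold loss, $E$ has a zero and a local minimum of value $\mu$. Every continuous path from this minimum to a point of smaller error passes through a point where $E\ge2\mu$.*

*Proof.* The weights are $a_1,a_2,a_3,b_p,b_q,b_h,c$. Let $\xi^\pm$ be the root states of $H^\pm$, and put

$$\Delta=c\,(\xi^+-\xi^-),\qquad f(x)=\tanh(b_p+a_1x).$$

*Lower bounds.* We have $y(P^\pm)=\tanh\big(c\,f(f(\xi^\pm))\big)$, and $f\circ f$ is nondecreasing whatever the sign of $a_1$. So $\Delta<0$ implies $y(P^+)\le y(P^-)$, and hence

$$E\ge\ell(y(P^-))+\ell(-y(P^-))\ge\mu. \tag{3}$$

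If $\Delta=0$, then $y(P^+)=y(P^-)$ and $y(Q^+)=y(Q^-)$, so $E\ge2\mu$.

*Two weight settings.* Put $\eta=\tanh(\tanh1)$. For $\varepsilon=\pm1$ take

$$b_p=0,\quad b_q=-\eta,\quad b_h=1,\quad a_2=2\varepsilon,\quad a_3=\varepsilon.$$

For any $a_1$ we get $\xi^-=0$ and $\xi^+=\varepsilon\eta$, and the roots of $Q^\pm$ have states $\pm\tanh\eta$.

*The local minimum.* Take $\varepsilon=-1$, $a_1=0$ and $c>0$ large, and adjust $b_p$ so that $\tanh(c\tanh b_p)=y^*$. Since $b_p\to0$ as $c\to\infty$, for large $c$ we have $\Delta<0$ and zero loss on $Q^\pm$. Both $P^\pm$ have output $y^*$, so $E=\mu$. By (3), this point minimizes $E$ on the open set $\{\Delta<0\}$. Any path to smaller error must cross $\Delta=0$.

*The zero.* Take $\varepsilon=1$ and $a_1=1$. The root states of $P^+$ and $Q^\pm$ have the correct strict signs, and keep them when $b_p$ is made slightly negative. All states of $P^-$ then become negative, because its labels are all $p$ and $a_1,a_2>0$. A large $c$ gives $E=0$. ∎

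**Corollary 4.1** *Theorems 4.2 and 4.3 and Corollaries 4.1–4.3 of [4] are false as stated.*

Biases do not change this conclusion. A hidden bias merely shifts $b_p,b_q,b_h$. An output bias leaves both lower bounds valid, and can be set to zero at the two points constructed.

Nor does the general decoupling claim become true for wider networks. The next example uses the curvature of the activation, an idea exploited for feedforward networks in [2].

**Theorem 4.3 (arbitrary width)** *There are three trees satisfying (H2) and (H3) such that, for every $n\ge2$ and every convex threshold loss, $E$ has a zero and a local minimum of positive value. For squared error and cross-entropy, $E$ has infimum zero and a local minimum of positive value.*

*Proof.* Let $e_1,e_2$ be the standard basis of $\mathbb R^2$. The negative example is one node labeled $e_1$. Each of the two positive examples has a root labeled $e_1$ and one child, labeled $e_2$ or $-e_2$ respectively. Lemma 2.1, whose proof applies to all these losses, gives decoupling for $b_{i2}$ and $a_{ij1}$.

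Put $g=Be_1$ and $\gamma=A(1)\tanh(Be_2)$. The outputs are $y(0)$ on the negative example and $y(\pm1)$ on the positive ones, where

$$y(t)=\tanh\Big(\sum_iC_i\tanh(g_i+t\gamma_i)\Big).$$

On the open set where $C_i>0$ and $g_i>|\gamma_i|$ for all $i$, this function is concave on $[-1,1]$. Since $\ell$ is convex and nonincreasing,

$$E=\ell(y(1))+\ell(y(-1))+\ell(-y(0))\ge F(y(0)),\qquad F(y)=2\ell(y)+\ell(-y).$$

The convex function $F$ has a positive minimum at some $\bar y\in(0,1)$. Indeed, for a threshold loss, $F'(0)<0$ and $F$ increases on $[\tau,1]$. For $\ell(t)=(1-t)^2$ and $\ell(t)=-\log\frac{1+t}2$, we have $\bar y=1/3$. Taking $A(1)=0$, $g>0$ and a suitable $C>0$ attains $E=F(\bar y)$, so this is a local minimum.

Now take $g=(-2\theta,-\theta)$, $\gamma=(4\theta,2\theta)$ and $C=\lambda(5,-6)$, padded with zeros. At $t=1,0,-1$ the values of $z/\lambda$ are $1$, $-1$ and $39/7-5\tanh6\theta>0$. Thus $E\to0$ as $\lambda\to\infty$, and a threshold loss reaches zero at finite $\lambda$. ∎

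### 4.3 Corrected conditions

The first correction excludes cancellation within a class. Its proof is the classical sign argument of [8, 5, 1], applied to graphs. Constant label components are taken to equal 1.

**Theorem 4.4 (coherent signs)** *Suppose that at a stationary point of $E$ there is a unit $i$ whose $\delta_{i,v}$ have the same strict sign at all training nodes. This holds, for example, if $C$ and all $A(k)$ have positive entries. Then $E=0$ there in each of the following cases.*

1. *(H1) holds.*
2. *The labels have a constant component, (H2) holds for $b_{ij}$, and all $u_{j,v}\ge0$.*
3. *The labels have a constant component, (H3) holds for $a_{ijk}$, and the $j$-th state components of all existing $k$-th children have the same strict sign.*

*Proof.* In case 1, combining the equations $\partial E/\partial b_{ij}=0$ with coefficients $e_j$ gives

$$\sum_l r_l\sum_v\delta_{i,v}\,d_l\,e'u_v=0.$$

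The inner sums have one strict sign, so every $r_l$ vanishes.

In cases 2 and 3, sum (2) for the decoupled weight. Only one class contributes. On that class $d_l$ is constant and the inner sums have one strict sign, so $r_l=0$ throughout the class. Now sum (2) for the bias of unit $i$, where $\pi_v=1$. Only the other class remains, and its $r_l$ vanish for the same reason. ∎

The second correction places no restriction on the weights. Escaping through unused units is a familiar idea; see [9], and [6] for a related modification. The point here is that two units suffice, whatever the size of the training set.

**Theorem 4.5 (two spare units)** *Assume either (H1), or that the labels have a constant component and one of the following holds: (H2) with all $u_{j,v}\ge0$, or (H3). Enlarge any network, at any weights, by two units with zero outgoing weights. Then there is a continuous path from that point to a zero of $E$ along which $E$ never increases.*

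*Proof.* We first configure at most two units so that one of them has root states $\zeta_l$ with all $d_l\zeta_l$ of the same strict sign. Unmentioned weights are zero.

- Under (H1), use one unit with label weights $e$.
- Under (H2), use one unit that reads $u_{j,v}$ and its own state at every child, all with weight 1.
- Under (H3), give the first unit the constant state $\tanh1$. The second reads the first through pointer $k$, and its own state at every child, all with weight 1.

In the last two cases, the root state is positive if the graph uses the decoupled weight, and zero otherwise. A small negative bias on that unit makes the zeros negative and preserves the positive signs. By Lemma 2.1, the graphs that use the weight form exactly one class, as required.

Move the incoming weights of the new units to this configuration, keeping their connections to the old units and to the output at zero. The error does not change. Then move the output weight of $\zeta$ in the direction that increases every $d_lz_l$. Each loss is nonincreasing and vanishes after a finite displacement. ∎

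## 5 Conclusions

None of the three conditions (H1)–(H3) of [4] excludes suboptimal local minima. Even detecting a single one-hot symbol can produce a local minimum that is separated from every better point by an error barrier. The conditions do exclude suboptimal stationary points under the sign hypotheses of Theorem 4.4, and they give an explicit descent path under the hypotheses of Theorem 4.5.

Our one-hot example has one hidden unit, while the example for arbitrary width uses signed labels and asserts no barrier. We have not determined whether one-hot counterexamples exist at every width, and we have not examined the topological indices of [4].
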